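# Existence of Geometric Programming Duals for Single-Letter Rate Regions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Channel capacity and rate distortion have Lagrange duals that are geometric programs. We ask which other single-letter limits have a finite dual of this kind, allowing geometric programs in conic (relative entropy) form. For compact convex regions of two rates with piecewise analytic boundary, we give a necessary and sufficient condition, and we show that semidefinite constraints add no power.**

**The condition is arithmetic. The capacity region of the binary symmetric broadcast channel with crossover probabilities $0<\epsilon_1<\epsilon_2<1/2$ has an exact dual if and only if $(1-2\epsilon_2)/(1-2\epsilon_1)$ is rational. A capacity–cost function obtained by time sharing from a rational combination of output entropies has an exact dual when the channels are positive and rational and the costs are rational, even if the combination is not concave. With any number of rates, a bounded single-letter region has a dual that is valid for all weights and exact on any prescribed compact set of weights avoiding a fixed null set. The original posynomial form is more restrictive: a positive, less noisy binary wiretap channel of nonzero secrecy capacity has such a dual exactly when it is degraded.**

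***Index Terms*—Broadcast channel, convex optimization, Dehn invariant, duality, geometric programming, wiretap channel.**

## I. Introduction

### A. Overview

Rockafellar observed in [17]:

> *…the great watershed in optimization isn't between linearity and nonlinearity, but convexity and nonconvexity.*

Network information theory lies on both sides of this watershed. Its rate regions are convex because of time sharing, but the single-letter formulas that describe them are usually nonconvex programs [5], [11]. For channel capacity and rate distortion the formulas are convex, and Chiang and Boyd [8] showed that their duals are geometric programs. Each dual feasible point is then a converse, and the best one is tight. A tight dual is also known for the Wyner–Ziv problem [23]. This paper asks how far such duals extend when the formula is not convex, or is convex for a reason other than the log sum inequality.

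Section II shows that every single-letter region has a dual in conic form that is exact away from an arbitrarily small neighborhood of a null set of weights (Proposition 1). Section III contains the main result, Proposition 2. For two-rate regions with piecewise analytic boundary, it characterizes when the exceptional weights can be included. The criterion uses an invariant of the boundary that resembles the Dehn invariant of a polyhedron.

Section IV applies the criterion. The binary symmetric broadcast channel has an exact dual precisely when a ratio of its parameters is rational (Proposition 3). Hence no dual whose size depends only on the alphabets exists for degraded broadcast channels. On the other hand, a broad class of nonconvex capacity–cost problems with positive rational data always has exact duals (Proposition 4). Proposition 5 shows that the conic form is needed for this.

The closest earlier work concerns semialgebraic sets. Helton and Nie [13] represented smooth, positively curved convex bodies by semidefinite programs. Scheiderer represented these bodies [22], and all closed convex semialgebraic sets in the plane [21], by second-order cones. Our certificates adapt his tensor method and the cone factorizations of [12]. Rate regions are generally transcendental, and we find that the analog of his planar theorem fails for them. Obstructions based on neighborliness [19] do not apply in the plane. Ours rests on the proof of Ax's theorem [1], [15]. An algebraic link between entropy and Dehn-type invariants appears in [6], [16], with no connection to optimization.

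Our positive results are existence theorems. They do not bound the size of the dual or give a fast way to find it.

Logarithms are natural, and $\lambda\cdot r$ is an inner product. A channel is *positive* if all its transition probabilities are positive. Dots denote derivatives, and primes never do.

### B. Geometric Programming in Conic Form

The geometric programs of [8] have affine equalities and constraints $\log\sum_i\exp(a_i\cdot y+b_i)\le 0$. We call this the *posynomial form*. Let

$$K=\{(a,b,c): a,b>0,\ a\log(a/b)\le c\}\cup(\{0\}\times\mathbf R_+^2).$$

A set is *representable* if it is an affine image of

$$\mathcal Z=\{z\in\Sigma:\ L_kz\in K,\ k=1,\dots,N\},\tag{1}$$

where the $L_k$ are affine maps and $\Sigma$ is a polyhedron. Minimizing an affine function over (1) is a geometric program in *conic form*, also called a relative entropy program [7]. Since $e^s\le b$ means $(1,b,-s)\in K$, this includes the posynomial form.

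A set is *weakly representable* if $\Sigma$ may be any convex semialgebraic set. This permits semidefinite constraints.

The dual cone $K^*=\{(x,y,z):(z,y,x+z)\in K\}$ is a linear image of $K$. Put

$$E(s)=e^s-1-s,\qquad \mu(u)=(u-1,e^{-u},1)\in K^*.$$

The boundary points of $K$ with $a>0$ are $(a,ae^u,-au)$, and

$$\mu(u')\cdot(a,ae^u,-au)=aE(u-u').\tag{2}$$

The only vectors of $K^*$ orthogonal to such a point are the nonnegative multiples of $\mu(u)$. Every proper face of $K$ is polyhedral.

*Lemma 1:*

(a) A nonempty set (1) can be rewritten, keeping the type of $\Sigma$, so that the affine functions nonnegative on $\mathcal Z$ are exactly
$$\nu(z)+\sum_k\mu_k\cdot L_kz,\tag{3}$$
where $\mu_k\in K^*$ and $\nu$ is affine and nonnegative on $\Sigma$.

(b) If $P$ is nonempty and (weakly) representable, so is $\{(\lambda,\beta):\lambda\cdot r\le\beta\text{ for all }r\in P\}$.

(c) Representability is preserved by finite intersections, Minkowski sums, and convex hulls of finitely many bounded sets.

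*Proof:* If $L_k\mathcal Z$ misses the interior of $K$, it lies in a proper face. That constraint can then be made polyhedral and absorbed into $\Sigma$. The remaining constraints satisfy Slater's condition, by averaging feasible points, and Lagrange duality gives (a).

The admissible $\nu$ form a polyhedral cone, or a convex semialgebraic cone, according to the type of $\Sigma$. This gives (b). Part (c) is standard, with convex hulls obtained by homogenization [2]. □

For a compact convex region $\mathcal R\subset\mathbf R^n$, the maximum weighted sum rate is

$$h(\lambda)=\max_{r\in\mathcal R}\lambda\cdot r.$$

An *exact dual* of $\mathcal R$ is a representation of $\{(\lambda,\beta):\beta\ge h(\lambda)\}$. It is a single finite minimization problem, with $\lambda$ entering affinely, whose value is $h(\lambda)$ for every $\lambda$. By Lemma 1(b), applied in both directions, $\mathcal R$ has an exact dual if and only if $\mathcal R$ is representable. The same equivalence holds for the weak notions.

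## II. Duals of General Single-Letter Regions

### A. Single-Letter Regions

Fix finite alphabets for all random variables, including the auxiliary ones. Restrict their joint distribution by polynomial conditions, such as Markov chains and a given channel law. Impose finitely many linear inequalities among rates, entropies and expectations. A *single-letter region* is the closed convex hull of the resulting rate vectors. We take it to be nonempty and bounded, after intersecting with a box if necessary.

A set is *definable* if it is obtained by finitely many Boolean operations and projections from real polynomial equations in variables and their exponentials. A map is definable if its graph is. Single-letter regions and weakly representable sets are definable. We use two known facts.

- **F1** [9], [10], [26]. Every definable subset of $\mathbf R$ is a finite union of points and intervals. Definable families of nonempty sets have definable selections. A definable map is analytic outside a closed definable set of lower dimension.
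- **F2** [14], [26]. Consider a definable map on an open subset of $\mathbf R^d$. Outside a set of lower dimension, its domain is covered by finitely many open definable sets on which the map is *regular*. This means that its components are entries of a definable analytic vector $y(t)=(t,y_{d+1}(t),\dots,y_m(t))$ solving $m-d$ polynomial equations $P_i(y,e^y)=0$, whose Jacobian with respect to $y_{d+1},\dots,y_m$ is nonsingular.

### B. Log Sum Certificates

Let $t,t'$ range over a small neighborhood of $0$, either in $\mathbf R^d$ or in $[0,\infty)$. For a function $u$, write $u'=u(t')$ and $\Delta u=u(t)-u(t')$. A *kernel* is a finite sum $\sum a_i(t)b_i(t')$ with all factors analytic at $0$.

Let $\mathcal C$ be the convex cone of kernels that can be written near the origin as a finite sum

$$\sum_k a_k(t)b_k(t')E(\Delta u_k),\qquad a_k,b_k\ge0,\tag{4}$$

with $a_k,b_k,u_k$ analytic at $0$. Members of $\mathcal C$ are pointwise nonnegative.

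*Lemma 2:* Let $g$ be a vector function of $t$. Suppose that finitely many kernels $\ell_{v,t'}(g(t))$ belong to $\mathcal C$, where each $\ell_{v,t'}$ is affine. Then, for some neighborhood $U$ of $0$, there is a representable set containing $g(U)$ on which $\ell_{v,t'}\ge0$ for all $v$ and all $t'\in U$.

*Proof:* Append to $g(t)$ all the triples $(a_k,a_ke^{u_k},-a_ku_k)$ that occur in the expressions (4). Take the affine hull of these vectors over $t\in U$. By (2), each identity (4) equates two affine functions of the vector, so it holds on the whole affine hull. Constrain each triple to $K$ and project to the coordinates of $g$. □

For $G\in\mathcal C$, write $X=\mathbf O(G)$ if $CG\pm X\in\mathcal C$ for some $C>0$. Write $X=\mathbf o(G)$ if this holds for every $C>0$. These relations are stronger than the corresponding pointwise estimates.

*Lemma 3:*

(a) If $X=\mathbf O(G)$ and $M$ is a kernel, then $MX=\mathbf O(G)$. If also $M(0,0)=0$, then $MX=\mathbf o(G)$.

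(b) For analytic $u$ and $s=\Delta u$, we have $s^2\in\mathcal C$ and $E(s)=s^2/2+\mathbf o(s^2)$.

(c) $\Delta u\,\Delta v=\mathbf O((\Delta u)^2+(\Delta v)^2)$.

*Proof:* As in [21, Prop. 3.5], a kernel that is positive at the origin is locally a sum of products of nonnegative functions. Indeed, after subtracting its value at the origin, it is a sum of products $ab'$ with $a(0)b(0)=0$. For each product use

$$2(\alpha\beta+ab')=(\alpha+a)(\beta+b')+(\alpha-a)(\beta-b'),$$

with $\alpha>|a(0)|$, $\beta>|b(0)|$ and $\alpha\beta$ small. Multiplication by such a kernel therefore preserves $\mathcal C$.

If $M(0,0)=0$, then for every $\varepsilon>0$,

$$2(\varepsilon CG\pm MX)=(\varepsilon+M)(CG\pm X)+(\varepsilon-M)(CG\mp X)\in\mathcal C.$$

This proves (a).

The identity $s^2=(1-s)E(s)+e^sE(-s)$ shows that $s^2$ and $2s^2-E(s)$ belong to $\mathcal C$. Let $\sigma=s/N$ for a positive integer $N$. By (a),

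$$(e^\sigma-1)^2-\sigma^2=(e^\sigma-1+\sigma)E(\sigma)=\mathbf o(s^2).$$

Also $E(s)=NE(\sigma)+Q(e^\sigma)(e^\sigma-1)^2$, where $Q$ is a polynomial with $Q(1)=N(N-1)/2$. Hence

$$E(s)-s^2/2=NE(\sigma)-s^2/(2N)+\mathbf o(s^2).$$

Both $NE(\sigma)$ and $2s^2/N-NE(\sigma)$ lie in $\mathcal C$. Since $N$ is arbitrary, (b) follows. Part (c) follows from $(\Delta u\pm\Delta v)^2\in\mathcal C$. □

For an analytic function $\psi$, let $T_\psi=\Delta\psi-\nabla\psi(t')\cdot\Delta t$.

*Lemma 4:* If $\psi$ is regular near $0\in\mathbf R^d$, then

$$T_\psi=\tfrac12\Delta t^T\nabla^2\psi(0)\Delta t+\mathbf o(|\Delta t|^2).$$

*Proof:* Let $z=(y,e^y)$ as in F2, and let $G=|\Delta z|^2$. Let $\mathcal J$ consist of the sums of kernel multiples of the $\Delta z_i\Delta z_j$ and $E(\Delta y_j)$. By Lemma 3, its members are $\mathbf O(G)$.

We have $\Delta e^{y_j}=e^{y_j'}(\Delta y_j+E(\Delta y_j))$. Expanding $\Delta P_i(z)=0$ thus gives $\sum_jJ_{ij}(t')\Delta y_j\in\mathcal J$, where $J$ is the full Jacobian. Inverting its nonsingular block shows that every $T_{z_i}$ lies in $\mathcal J$.

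Write $l_i=\nabla z_i(t')\cdot\Delta t$. Then

$$\Delta z_i\Delta z_j-l_il_j=T_{z_i}\Delta z_j+l_iT_{z_j}=\mathbf o(G).$$

Summing over $i=j$ gives $G=\mathbf O(|\Delta t|^2)+\mathbf o(G)$, and hence $G=\mathbf O(|\Delta t|^2)$.

It follows that every member of $\mathcal J$ is a constant quadratic form in $\Delta t$ plus $\mathbf o(|\Delta t|^2)$. For $T_\psi$, setting $t'=0$ identifies the form. □

### C. Geometric Programming Dual

*Proposition 1:* Let $\mathcal R\subset\mathbf R^n$ be a nonempty compact convex definable set, for example a single-letter region. There is a closed set $Z\subset\mathbf R^n$ of dimension less than $n$ with the following property. For every compact $\Gamma$ disjoint from $Z$, there is a representable set $\mathcal D$ such that the problem

$$\text{minimize }\ \beta\qquad\text{subject to }\ (\lambda,\beta)\in\mathcal D$$

satisfies both statements below.

- *Weak duality.* For every $\lambda$, the problem is feasible and each feasible $\beta$ is at least $h(\lambda)$.
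- *Strong duality.* For every $\lambda\in\Gamma$, the minimum is $h(\lambda)$.

*Proof:* By F1 and F2, choose $Z$ so that outside it $h$ is analytic, $\nabla h$ is locally regular, and $\nabla^2h$ has locally constant rank. Fix $\lambda_0\notin Z$. We first find a representable set whose support function equals $h$ near $\lambda_0$. If the rank is zero, a single point will do.

Otherwise, let the columns of $B$ be a basis of the range of $\nabla^2h(\lambda_0)$, and put $g(t)=\nabla h(\lambda_0+Bt)\in\mathcal R$. By the constant rank theorem, every $\lambda$ near $\lambda_0$ has $\nabla h(\lambda)=g(t')$ for some $t'$ near $0$. This $t'$ maximizes $\lambda\cdot g$. Thus $\lambda^TDg(t')=0$, and

$$h(\lambda)-\lambda\cdot g(t)=-\sum_i\lambda_iT_{g_i}(t,t').\tag{5}$$

Differentiating $(\lambda_0+Bt)^TDg(t)=0$ shows that the Hessian of $-\lambda_0\cdot g$ at $0$ is $B^T\nabla^2h(\lambda_0)B$, which is positive definite. The map $g$ is regular. By Lemma 4, the right side of (5) belongs to $\mathcal C$ for each vertex $\lambda$ of a small simplex around $\lambda_0$.

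Apply Lemma 2 to these kernels, regarded as affine functions of $(g(t),t)$, and project out $t$. Taking convex combinations shows that the resulting set satisfies $\lambda\cdot r\le h(\lambda)$ for all $\lambda$ near $\lambda_0$. It contains $g(t')$, so equality is attained.

By Lemma 1(b), the epigraph of $h$ over a small box around $\lambda_0$ is representable. Cover $\Gamma$ by finitely many such boxes, truncate these epigraphs at a large height, and take their convex hull. Finally, add the cone $\{\beta\ge L\|\lambda\|_1\}$, where $\mathcal R\subset[-L,L]^n$. The result lies in the epigraph of $h$, which is a convex cone, and has both required properties. □

## III. Exact Duals of Two-Rate Regions

### A. The Symbol of a Boundary Arc

A compact convex set $\mathcal R\subset\mathbf R^2$ has *piecewise analytic boundary* if the following holds on each side of each boundary point. Either the boundary is locally straight, or, in suitable affine coordinates, it is the graph of a convergent Puiseux series

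$$y=f(x)=cx^p+\text{higher terms},\qquad 0\le x\le\varepsilon,\quad c>0,\quad p>1.\tag{6}$$

A Puiseux series is a Laurent series in some root of $x$, with finitely many negative powers. We call (6) a *half-branch* of exponent $p$.

Let $\mathcal H$ be the set of germs of definable functions at $x=0^+$. By F1, it is an ordered field closed under differentiation, and each nonconstant member is strictly monotone. Let $\mathcal F\subset\mathcal H$ be the subfield of germs given by convergent Puiseux series. Write $\operatorname{ord}$ for the leading exponent, and let $\mathfrak m=\{w\in\mathcal F:\operatorname{ord}w>0\}$.

For an $\mathbf R$-algebra $A$, let $\Omega_A$ be its module of Kähler differentials. It is generated by symbols $da$, subject only to $\mathbf R$-linearity and the product rule. For fields $L\subset\mathcal H$ containing $\mathbf R$, the natural map $\mathcal H\otimes_L\Omega_L\to\Omega_{\mathcal H}$ is injective. Linear relations can therefore be descended to subfields.

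The rule $de^u=e^u\,du$ is not imposed. Its failure is measured by

$$\omega(u)=e^{-u}de^u-du.$$

The map $\omega$ is linear over $\mathbf Q$ and vanishes on constants.

*Definition:* The *symbol* of a definable half-branch is

$$\delta=df-\dot f\,dx\in\Omega_{\mathcal H}.$$

The half-branch is *tame* if there are finitely many $c_j\in\mathcal F$ and $w_j\in\mathfrak m$ such that

$$\delta=\sum_jc_j\,\omega(w_j),\qquad \operatorname{ord}c_j\ge\max\{0,\ p-2\operatorname{ord}w_j\}.\tag{7}$$

An algebraic arc has symbol zero and is tame. The next two lemmas are proved in the Appendix.

*Lemma 5:* Let $u_1,\dots,u_k\in\mathcal H$.

(a) If they are $\mathbf Q$-linearly independent modulo $\mathbf R$, then the $\omega(u_i)$ are $\mathcal H$-linearly independent.

(b) If they are $\mathbf Q$-linearly independent modulo $\mathbf R+\mathfrak m$, then the $\omega(u_i)$ are $\mathcal H$-linearly independent modulo the span of $d\mathcal F$.

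Part (a) has the following consequence. For every $\mathbf Q$-linear map $\chi:\mathcal H\to\mathbf Q$ that vanishes on $\mathbf R$, the evaluation

$$\Big\langle\chi,\sum_jc_j\omega(u_j)\Big\rangle=\sum_jc_j\chi(u_j)\tag{8}$$

is well defined.

*Lemma 6:* Let $A$ be the ring of definable germs that are analytic at $0$ in $t=x^{1/m}$. Then $\Omega_A$ has no torsion.

### B. Geometric Programming Dual

*Proposition 2:* For a compact convex set $\mathcal R\subset\mathbf R^2$ with piecewise analytic boundary, the following are equivalent.

1. $\mathcal R$ has an exact dual.
2. $\mathcal R$ is weakly representable.
3. $\mathcal R$ is definable and all its half-branches are tame.

*Proof:* That 1 implies 2 was noted in Section I-B.

**2 implies 3.** Definability is immediate. Fix a half-branch and a description of $\mathcal R$ as in Lemma 1(a).

*Step 1: Decompose the symbol.* Choose $z(x)\in\mathcal Z$ above the point $(x,f(x))$. The tangent function

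$$\ell_x(X,Y)=Y-f(x)-\dot f(x)(X-x)$$

is nonnegative on $\mathcal R$. As a function of $z$, it has a decomposition (3) in which every summand vanishes at $z(x)$. By F1, we may choose $z,\nu,\mu_k$ with entries in $\mathcal H$. The linear part of $\ell_x$ sends $dz$ to $\delta$ and $\ddot z$ to $\ddot f$. We compute the contribution of each summand.

Partition $\Sigma$ into finitely many semialgebraic manifolds, each open in the nonsingular part of a real algebraic set. For small $x$, the point $z(x)$ stays in one of them and minimizes $\nu$ there. So $\nabla\nu$ is an $\mathcal H$-linear combination of gradients of polynomials $Q$ with $Q(z)=0$. Since $dQ(z)=0$, the term $\nu$ contributes zero to $\delta$. By minimality, its contribution to $\ddot f$ is nonnegative.

The same argument applies to every $k$ for which $L_kz(x)$ lies in the face $\{0\}\times\mathbf R_+^2$. For any other $k$ with $\mu_k\ne0$, we have

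$$L_kz=(a_k,a_ke^{u_k},-a_ku_k),\qquad \mu_k=b_k\mu(u_k),\qquad a_k,b_k>0.$$

Direct calculation gives the contributions $a_kb_k\omega(u_k)$ and $a_kb_k\dot u_k^2$. Discard the terms with constant $u_k$, and put $g_k=a_kb_k$. Then

$$\delta=\sum_kg_k\omega(u_k),\qquad \sum_kg_k\dot u_k^2\le\ddot f.\tag{9}$$

Each $g_k$ is bounded. Indeed, (2) and (3) give

$$a_k(x)b_k(x')E(u_k(x)-u_k(x'))\le\ell_{x'}(x,f(x)),$$

and the right side is bounded. Fix one of $x,x'$ and let the other tend to $0$. Since $u_k$ is strictly monotone, the factor $E$ stays bounded away from zero. This bounds both $a_k$ and $b_k$.

*Step 2: Estimate the coefficients.* Let $V$ be the $\mathbf Q$-span of $\mathbf R$ and the $u_k$. Choose a basis $w_1,\dots,w_l$ of $V\cap\mathfrak m$ compatible with the filtration by order. The order of a nonzero rational combination of the $w_j$ is then the least order that occurs in it. Extend this basis to a basis of $V/\mathbf R$, and rewrite (9) in that basis.

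Both $\delta$ and the $\omega(w_j)$ lie in the span of $d\mathcal F$. By Lemma 5(b), the coefficients of the added basis vectors vanish. Hence $\delta=\sum_jc_j\omega(w_j)$. By Lemma 5(a) and descent to $\mathcal F$, we have $c_j\in\mathcal F$. Each $c_j$ is a rational combination of the $g_k$, so $\operatorname{ord}c_j\ge0$.

Fix $j$. Our choice of basis allows a $\mathbf Q$-linear map $\chi$ that equals $1$ at $w_j$, vanishes at the other $w_i$, and vanishes at every $u$ with $\dot u/\dot w_j\to0$. By (8), $c_j=\sum_kg_k\chi(u_k)$. Whenever $\chi(u_k)\ne0$, the ratio $\dot w_j/\dot u_k$ is bounded. Thus (9) gives

$$|c_j|\dot w_j^2\le C\ddot f.$$

Comparing orders gives $\operatorname{ord}c_j+2\operatorname{ord}w_j\ge p$, which completes (7).

**3 implies 1.** Fix a tame half-branch, and let

$$T=f(x)-f(x')-\dot f(x')(x-x').$$

We show that $T\in\mathcal C$ in a parameter $t=x^{1/m}\ge0$.

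*Step 1: Turn the symbol into an identity of kernels.* Choose $m$ so that $f,\dot f,c_j,w_j$ lie in the ring $A$ of Lemma 6. Equation (7) descends to the fraction field of $A$. By Lemma 6, it holds in $\Omega_A$.

Since $\Delta(ab)=a'\Delta b+b'\Delta a+\Delta a\Delta b$, the rule

$$b\,da\longmapsto b'\Delta a\tag{10}$$

is well defined modulo kernel multiples of products of two differences of elements of $A$. It sends $\delta$ to $T$ and $\omega(w)$ to $E(\Delta w)$. Therefore

$$T=\sum_jc_j'E(\Delta w_j)+\sum_rM_r\,\Delta a_r\,\Delta b_r\tag{11}$$

for some kernels $M_r$ and some $a_r,b_r\in A\cap\mathfrak m$.

*Step 2: Close the list of functions.* Apply F2 to the $w_j,a_r,b_r$, and apply $d$ to the resulting equations. We obtain a $\mathbf Q$-space $V\subset\mathcal H$ that contains these functions, $x$ and $\mathbf R$, and has finite dimension modulo $\mathbf R$. Moreover, $dV$ lies in the $\mathcal H$-span of $dx$ and $\omega(V)$.

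Let $v=(v_1,\dots,v_l)$ be a basis of $V\cap\mathfrak m$. By Lemma 5(b), each $dv_i$ lies in the span of $dx$ and the $\omega(v_j)$ alone.

Replace $m$ by a multiple so that $v$ is analytic in $t$. Identity (11) remains valid. Put $n=pm$, and write each of $w_j,a_r,b_r$ as a polynomial of degree less than $n$ plus $t^n\xi$, with $\xi$ analytic. Let $z$ list $t$, $v$, $e^{\pm v}$ and all these remainders $\xi$. By descent, the differentials of the field $\mathbf R(z)=\mathbf R(t,v,e^v)$ are spanned by $dt$ and the $\omega(v_j)$.

*Step 3: Show that $G=|\Delta z|^2$ is $\mathbf O((\Delta t)^2)$.* Clearing denominators gives a nonzero $D\in\mathbf R[z]$ and relations

$$D\,dz_i=\beta_{i0}\,dt+\sum_j\beta_{ij}\,\omega(v_j)\qquad\text{in }\Omega_{\mathbf R[z]}.$$

Ordinary differentiation shows that $\beta_{i0}=D\,\partial_tz_i$. The function $D$ is $t^M$ times an analytic unit, for some $M\ge0$. Apply (10) to the ring $\mathbf R[z]$, and use Lemma 3. This gives $t'^MT_{z_i}=\mathbf O(G)$. Since $\Delta(t^M)\,T_{z_i}=\mathbf O(G)$, also $t^MT_{z_i}=\mathbf O(G)$.

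Let $Z_i$ be the Taylor polynomial of $z_i$ of degree $M+1$, and write $\zeta=z_i-Z_i=t^M\eta$. The two estimates just proved also hold for $T_\zeta$, because $T_{Z_i}$ is a kernel multiple of $(\Delta t)^2$. Both $\eta$ and $\partial_t\zeta$ vanish at $0$, so

$$(\Delta\zeta)^2=\eta\,t^MT_\zeta-\eta'\,t'^MT_\zeta+(\partial_t\zeta)'\,\Delta\zeta\,\Delta t=\mathbf o(G).$$

The kernel $2(\Delta\zeta)^2+2(\Delta Z_i)^2-(\Delta z_i)^2$ is a squared difference and belongs to $\mathcal C$. Summing over $i$ gives $C(\Delta t)^2-G/2\in\mathcal C$ for some $C$, as required.

*Step 4: Extract the leading term.* Put $G_*=(t+t')^{n-2}(\Delta t)^2\in\mathcal C$. If $X=\mathbf O((\Delta t)^2)$, then the product of $X$ with a monomial in $t,t'$ of degree $n-2$ is $\mathbf O(G_*)$. For monomials of higher degree, the product is $\mathbf o(G_*)$.

We have $\Delta(t^n\xi)=t^n\Delta\xi+\xi'\Delta(t^n)$. By Step 3, we may therefore replace the functions in $\Delta a_r\Delta b_r$ and $(\Delta w_j)^2$ by their polynomial parts, with error $\mathbf o(G_*)$.

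Let $e_j=m\operatorname{ord}c_j$. By (7), $e_j\ge0$ and $e_j+2m\operatorname{ord}w_j\ge n$. Hence $t'^{e_j}(\Delta w_j)^2=\mathbf O(G_*)$, and Lemma 3(b) gives

$$c_j'E(\Delta w_j)=\tfrac12c_j'(\Delta w_j)^2+\mathbf o(G_*).$$

Expanding the remaining kernel coefficients in (11) yields

$$T=Q(t,t')(\Delta t)^2+\mathbf o(G_*),$$

where $Q$ is a polynomial of degree at most $n-2$.

To identify $Q$, set $(t,t')=(\varepsilon r,\varepsilon)$ and let $\varepsilon\to0$. By (6), $Q$ is homogeneous of degree $n-2$, and

$$Q(r,1)(r-1)^2=c\,[\,r^n-1-p(r^m-1)\,].$$

The coefficient of $r^i$ in $Q(r,1)/c$ is $(p-1)(i+1)$ for $i<m$, and $n-1-i$ for $m\le i\le n-2$. All these coefficients are positive. Thus $Q(\Delta t)^2-\varepsilon G_*\in\mathcal C$ for some $\varepsilon>0$, and so $T\in\mathcal C$.

*Step 5: Assemble the region.* Lemma 2 gives a representable set that contains an initial piece of the half-branch and lies above all the tangents of that piece. Intersect it with the corresponding strip $0\le x\le\varepsilon$ and the half-plane below the chord. The result is exactly the convex hull of the piece.

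By compactness, finitely many such pieces and straight segments cover the boundary of $\mathcal R$. Their convex hull is $\mathcal R$, which is representable by Lemma 1(c). □

## IV. Broadcast, Wiretap, and Multiple-Access Channels

### A. Reading the Symbol From the Formula

Suppose $\mathcal R\subset\mathbf R^2$ is the convex hull of finitely many points and of a set $g(\Pi)$, where $\Pi$ is a finite disjoint union of polytopes. Suppose that on each polytope

$$g_i(\pi)=b_i(\pi)+\sum_ja_{ij}(\pi)\log q_j(\pi),$$

where $b_i,a_{ij},q_j$ are polynomials and every $q_j$ is positive. The capacity regions of positive two-user multiple-access channels and positive two-receiver degraded broadcast channels have this form [11].

Such a region is definable, compact and subanalytic, so its boundary is piecewise analytic [3]. Proposition 2 therefore applies.

The points of a half-branch with small $x>0$ are extreme, so they have the form $g(\pi(x))$. The lexicographically least choice of $\pi(x)$ is both definable and subanalytic. Its entries are thus bounded members of $\mathcal F$.

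Let $c_j$ be the coefficient of $\log q_j$ in $\ell_x(g(\pi))$, evaluated at $\pi(x)$. Then

$$\delta=-\sum_jc_j\,\omega(\log q_j).\tag{12}$$

To see this, substitute $d\log q_j=dq_j/q_j-\omega(\log q_j)$. The terms other than (12) form the ordinary gradient of $\ell_x\circ g$ applied to $d\pi$. They vanish, because $\pi(x)$ minimizes $\ell_x\circ g$ and stays in the relative interior of one face of $\Pi$.

### B. The Binary Symmetric Broadcast Channel

*Proposition 3:* Consider the binary symmetric broadcast channel with crossover probabilities $0<\epsilon_1<\epsilon_2<1/2$, and let

$$\rho=\frac{1-2\epsilon_2}{1-2\epsilon_1}.$$

If $\rho$ is rational, the capacity region has an exact dual. If $\rho$ is irrational, the region is not even weakly representable.

*Proof:* Put

$$A(t)=\log(1-t^2),\qquad B(t)=\log\frac{1+t}{1-t},\qquad \phi(t)=\frac{A(t)+tB(t)}2 .$$

The derivative of $\phi$ is $B/2$, and $\phi(t)=t^2/2+t^4/12+\cdots$. Let $\theta=1-2\epsilon_1$. The capacity region [11] is the convex hull of the origin and the curve

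$$(R_1,R_2)=(\phi(\theta)-\phi(t),\ \phi(\rho t)),\qquad 0\le t\le\theta.$$

The magnitude of its slope is $\kappa(t)=\rho B(\rho t)/B(t)=\rho^2+O(t^2)$.

The power series of $B$ has nonnegative coefficients and more than one term. Hence $t\dot B(t)/B(t)$ is strictly increasing, and $\dot\kappa<0$ for $t>0$.

At the point with parameter $t_0$, use the coordinates

$$x=|\phi(t)-\phi(t_0)|,\qquad f=\kappa(t_0)[\phi(t)-\phi(t_0)]-[\phi(\rho t)-\phi(\rho t_0)].$$

Every half-branch has $p=2$, including the one at $t_0=0$. Its symbol is $\delta=\kappa\,d\phi(t)-d\phi(\rho t)$, so

$$-2\delta=\kappa\,\omega(A(t))-\omega(A(\rho t))+\kappa t\,\omega(B(t))-\rho t\,\omega(B(\rho t)).\tag{13}$$

If $t_0>0$, subtract from each argument of $\omega$ its value at $t_0$. The arguments then have order at least $1$, and the coefficients are bounded. The half-branch is tame.

At $t_0=0$ we have $\operatorname{ord}t=1/2$. The two terms involving $A$ satisfy (7), so only the terms involving $B$ are in question.

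Suppose $\rho$ is rational. By $\mathbf Q$-linearity, those terms equal

$$(\kappa-\rho^2)t\,\omega(B(t))-\rho t\,\omega\big(B(\rho t)-\rho B(t)\big).$$

The first coefficient is $O(t^3)$, and so is the second argument. Both terms satisfy (7), and Proposition 2 gives an exact dual.

Suppose $\rho$ is irrational. Choose a $\mathbf Q$-linear map $\chi_0:\mathbf R\to\mathbf Q$ with $\chi_0(1)=0$ and $\chi_0(\rho)=1$. For $w\in\mathfrak m$, let $\chi(w)$ be $\chi_0$ of the coefficient of $t$ in the Puiseux expansion of $w$ in $t$. Extend $\chi$ to $\mathcal H$ so that it vanishes on $\mathbf R$. By (13),

$$\langle\chi,\delta\rangle=\rho t.$$

In any expression (7), however, $\chi(w_j)\ne0$ forces $\operatorname{ord}w_j\le1/2$, and hence $c_j=O(t^2)$. Tameness would therefore give $\langle\chi,\delta\rangle=O(t^2)$, a contradiction. □

*Corollary 1:* Fix $N$. Only finitely many values of $\rho$ occur among the channels of Proposition 3 whose regions have a description (1) of size at most $N$. Here $\Sigma$ may be given by linear matrix inequalities, and size is the total of the number of variables, the number of cone constraints, and the matrix orders.

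*Proof:* The set of such $\rho$ is definable, by quantifying over the coefficients of the description. It is contained in $\mathbf Q$, so F1 makes it finite. □

The duals in [8] have sizes determined by the alphabets. Corollary 1 excludes this for broadcast channels, even with binary alphabets and rational transition probabilities.

### C. Nonconvex Capacity–Cost Problems

*Proposition 4:* Let $W_1,\dots,W_m$ be positive channels with a common input alphabet and rational entries. Let the $\sigma_k$ be rational numbers of either sign, $s$ a rational cost vector, and $b$ a real vector. For an input distribution $\pi$, put

$$\Phi(\pi)=b\cdot\pi+\sum_k\sigma_kH(\pi W_k).$$

Then the convex hull of the points $(s\cdot\pi,\Phi(\pi))$ has an exact dual.

*Proof:* Section IV-A applies. After changing the signs of $\Phi$ or $s$, it suffices to consider a half-branch of the upper boundary that runs to the right from a point $(S_0,R_0)$.

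Its initial slope $\gamma_0$ is finite. This needs checking only when $S_0=\min_is_i$. In that case it holds because $\Phi$ is Lipschitz, and a distribution of cost $S_0+x$ is within $O(x)$ of one of cost $S_0$.

Write $S=S_0+x$ and $f(x)=R_0+\gamma_0x-\Phi(\pi(x))$. The slope at $x$ is $\gamma=\gamma_0-\dot f$.

We first show that $p\ge2$. The gradient of $\Phi-\gamma\,s\cdot\pi$ at $\pi(x)$ vanishes along the fixed face whose relative interior contains $\pi(x)$. In the limit, the same holds at $\pi(0)$ with slope $\gamma_0$. Consider the segment from $\pi(0)$ to $\pi(x_1)$, for a fixed small $x_1$. Along it the cost grows linearly, while the gap below the tangent line grows at most quadratically. Hence $f(x)=O(x^2)$.

Since the $\sigma_k$ and $W_k$ are rational, (12) can be regrouped as

$$\delta=\sum_i\pi_i\,\omega(\partial\Phi/\partial\pi_i).$$

Put $\beta=\Phi(\pi(x))-\gamma S$. On the support of $\pi(x)$, optimality gives $\partial\Phi/\partial\pi_i=\gamma s_i+\beta-\sum_k\sigma_k$. Since the $s_i$ are rational,

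$$\delta=S\,\omega(\gamma-\gamma_0)+\omega(\beta-\beta(0)).$$

The two arguments are $-\dot f$ and $S\dot f-f$. Both have order at least $p-1\ge p/2$, and the coefficients are bounded. The half-branch is tame, and Proposition 2 applies. □

Let $C(S)$ be the largest average of $\Phi$ under time sharing with average cost at most $S$, where $S\ge\min_is_i$. Proposition 4 shows that

$$C(S)=\min\{\beta+\gamma S:(\beta,\gamma)\in\mathcal G\}\tag{14}$$

for one representable set $\mathcal G$, namely $\{\gamma\ge0,\ \beta\ge h(-\gamma,1)\}$. This has the same shape as the capacity–cost dual in [8].

The choice $\Phi=I(X;Y)-I(X;Z)$ gives the secrecy capacity–cost function when the legitimate receiver is more capable than the eavesdropper [11], [24]. Every such wiretap channel with positive rational entries and rational costs therefore has a dual (14), although $\Phi$ need not be concave.

### D. The Posynomial Form

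Call (14) a *posynomial dual* if $\mathcal G$ is an affine image of the feasible set of a program in posynomial form and the minimum is attained.

*Proposition 5:* Consider a positive wiretap channel with binary $X,Y,Z$ and cost $S=\mathbf{Prob}\{X=1\}$. Suppose $\Phi(S)=I(X;Y)-I(X;Z)$ is concave, as it is exactly for less noisy channels, and not identically zero. Let $S^*$ be its maximizer. On any open subinterval of $(0,S^*)$, the function $C(S)=\Phi(S)$ has a posynomial dual if and only if $Z$ is a stochastically degraded version of $Y$.

*Proof:* Suppose the channel is degraded. Then $\Phi$ is $H(Y|Z)$ plus an affine function of $S$. Summing over pairs of positive probability,

$$H(Y|Z)=\min\Big\{-\sum_{y,z}P(y,z)\alpha_{yz}:\ \sum_ye^{\alpha_{yz}}\le1\text{ for each }z\Big\}.$$

The objective is affine in $S$, with coefficients linear in $\alpha$. This gives (14).

Conversely, suppose a posynomial dual exists. Extend $q(S)=\mathbf{Prob}\{Y=1\}$ and $r(S)=\mathbf{Prob}\{Z=1\}$ affinely to all real $S$. The assumptions on $\Phi$ imply that $q$ is nonconstant. Let $J$ be the open interval on which both $q$ and $r$ lie in $(0,1)$.

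The function $\Phi$ extends analytically to $J$. Let $g(S)=(\beta(S),\gamma(S))$ be the coefficients of its tangent line at $S$. With $D$ denoting divergence,

$$T(S,S'):=\beta(S)+\gamma(S)S'-\Phi(S')=D(q(S')\|q(S))-D(r(S')\|r(S)).$$

Restrict the program's variable $v$ to the affine hull of its feasible set. A constraint that is always tight vanishes on this hull, by analyticity, and can be dropped. Slater's condition then holds.

For each $S'$ in the given subinterval, choose an optimal point $v'$ and Lagrange multipliers $\lambda_k$. The image of $v'$ must be $g(S')$. Some set $\mathcal I=\{k:\lambda_k>0\}$ occurs for uncountably many $S'$. Fix this set, and consider only those $S'$.

Let $u_k(v)$ be the vector of exponential terms in constraint $k$. Let $\mathcal V$ be the real analytic set of pairs $(v,S)$, with $S\in J$, such that $v$ maps to $g(S)$ and all constraints in $\mathcal I$ hold with equality. We factor out the directions of $v$ that change neither its image nor any $u_k$ with $k\in\mathcal I$. On $\mathcal V$ these $u_k$ are probability vectors, and stationarity at $v'$ gives

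$$T(S,S')=\sum_{k\in\mathcal I}\lambda_kD(u_k(v')\|u_k(v)).\tag{15}$$

Equation (15) shows that the projection $\mathcal V\to J$ is proper. It also shows that the fiber over each of our values $S'$ is a single point.

Let $e(S)$ be the Euler characteristic of the fiber over $S$. It is locally constant outside a discrete subset of $J$. Links of points in real analytic sets have even Euler characteristic [25], and the link operator commutes with proper direct images [20]. Therefore $e(S^-)+e(S^+)$ is even at every $S$.

Since $e=1$ at uncountably many points, $e$ is odd outside a discrete set, and those fibers are nonempty. By (15) and continuity, $T(S,S')\ge0$ for all $S\in J$.

If $q$ lay in $(0,1)$ at an endpoint of $J$, then $r$ would be $0$ or $1$ there, and $T$ would tend to $-\infty$. So $r\in[0,1]$ whenever $q\in[0,1]$. This means that $r=m_0(1-q)+m_1q$ with $m_0,m_1\in[0,1]$, which is degradedness. □

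For example, take $q=(1+S)/3$ and $r=(1+2S)/10$. Then

$$\ddot\Phi=\frac1{9/4+4S-S^2}-\frac1{2+S-S^2}<0\qquad\text{on }[0,1],$$

but $r=-1/10$ where $q=0$. This channel has an exact dual in conic form and no posynomial dual of any size.

### E. Free Energy Interpretation

Following [8], regard $-h(\lambda)$ as a minimized free energy. A time-sharing segment of the boundary then corresponds to coexisting phases. A degenerate optimizer corresponds to a critical point. For the regions of Section IV-A, only critical points can prevent an exact dual. We state this for multiple access.

*Corollary 2:* Consider a positive two-user multiple-access channel. Suppose that for every nonzero $\lambda\succeq0$, every optimal decoding order and product input $\pi_0$ are nondegenerate: near $\pi_0$, the weighted sum rate falls by at least a positive multiple of $|\pi-\pi_0|^2$. Then the capacity region has an exact dual.

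*Proof:* Along a half-branch, $\pi(x)$ tends to an optimizer $\pi_0$ for the limiting weight. The assumption gives $|\pi(x)-\pi_0|^2=O(f(x))$. In (12), the coefficients are bounded, and $\log q_j(\pi(x))-\log q_j(\pi_0)$ has order at least $p/2$. Thus (7) holds. □

In Proposition 3, the point $t=0$ is critical: the two conditional input distributions of the superposition code merge there. The obstruction is the leading coefficient of (13), which is proportional to

$$\rho^2\otimes1-\rho\otimes\rho\ \in\ \mathbf R\otimes_{\mathbf Q}\mathbf R.$$

Multiplying the factors gives zero, which reflects the criticality. The tensor itself vanishes only for rational $\rho$. In the same way, the Dehn invariant distinguishes polyhedra of equal volume.

## V. Conclusion

Geometric programming duality extends to nonconvex single-letter problems when the conic form is allowed and an arbitrarily small set of weights is excluded. For two-rate regions with piecewise analytic boundary, tameness of the symbol determines whether a fully exact dual exists. Nonconvexity of the formula is not itself an obstruction, but the arithmetic of a critical point can be. We have not characterized exact duals for three or more rates, or for boundaries with the logarithmic singularities that zero transition probabilities can produce.

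## Appendix
## Proofs of Lemmas 5 and 6

*Proof of Lemma 5:* We follow the argument of Ax [1]. Let $L=\mathbf R$ in (a) and $L=\mathcal F$ in (b), and work in $\Omega_{\mathcal H}$ modulo the span of $dL$. The field $L$ is closed under differentiation. It is also algebraically closed in $\mathcal H$; for $\mathcal F$, this is Puiseux's theorem.

The operator $a\,db\mapsto\dot a\,db+a\,d\dot b$ is well defined on this quotient and annihilates every $\omega(u)$. Suppose there is a linear relation among the $\omega(u_i)$. Take a shortest one, with one coefficient equal to $1$. Applying the operator shows that all its coefficients are real constants.

Expand these constants in a basis $\kappa_1,\dots,\kappa_r$ of their $\mathbf Q$-span. We obtain

$$\sum_j\kappa_j\,\frac{de^{U_j}}{e^{U_j}}=d\Big(\sum_j\kappa_jU_j\Big),$$

where the $U_j$ are rational combinations of the $u_i$, not all trivial.

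We use the following result of [18]. In an extension of a field $L$ of characteristic zero, suppose $\sum\kappa_j\,dv_j/v_j=dv$ holds among the differentials over $L$, with $\kappa_j\in L$ linearly independent over $\mathbf Q$. Then $v$ and all the $v_j$ are algebraic over $L$.

Hence every $e^{U_j}$ lies in $L$, and so does $\sum\kappa_jU_j$. In (a), all the $U_j$ are constant, a contradiction.

In (b), we have $U_j\in q_j\log x+\mathbf R+\mathfrak m$ with $q_j$ rational. Since $\log x\notin\mathcal F$, it follows that $\sum\kappa_jq_j=0$, so every $q_j$ is zero. Then all the $U_j$ lie in $\mathbf R+\mathfrak m$, again a contradiction. □

*Proof of Lemma 6:* We use the substitution underlying Néron's smoothening process [4]. Every nonzero element of $A$ is a power of $t$ times a unit. So suppose that $\eta=a_0\,dt+a\cdot dz$ satisfies $t^e\eta=0$, where $z$ is a tuple from $A$.

After enlarging $z$, this means that $t^e(a_0,a)=\sum_rb_r\nabla P_r(t,z)$, where $b_r\in A$ and the $P_r$ are real polynomials vanishing at $(t,z)$. Append the $b_r$ to $z$, with zero coefficients in $\eta$. The single polynomial $P=\sum b_rP_r$ then satisfies $P(t,z)=0$ and $\nabla_zP(t,z)=t^ea$.

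Write $z=Z(t)+t^e\zeta$, with $Z$ polynomial and $\zeta$ a tuple from $A$. Taylor expansion about $Y=\zeta$ shows that the polynomial $P(t,Z(t)+t^eY)$ is divisible by $t^{2e}$. The quotient $Q(t,Y)$ satisfies $Q(t,\zeta)=0$ and $\nabla_YQ(t,\zeta)=a$.

Thus $a\cdot d\zeta\in A\,dt$, and so $\eta=b\,dt$ for some $b\in A$. Applying ordinary differentiation in $t$ to $t^e\eta=0$ gives $t^eb=0$. Hence $\eta=0$. □
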